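# A Short Convergence Proof for Differentially Private Distributed Parameter Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short, self-contained proof of the mean-square convergence and rate theorems of Wang, Tan and Zhang for the differentially private consensus+innovations (DP-CI) algorithm. The setting is theirs: a connected graph, bounded and uniformly jointly observable measurement matrices, independent noises with bounded measurement variance, and privacy noise calibrated to the step-size. First, the mean-square error of the transmitted messages is shown to be at most the larger of two numbers, its contracted previous value and a multiple of the step-size, once the step-size is small. Then, one induction gives the rates for all step-sizes $t^{-\gamma}$, $0<\gamma\le1$. The same inequality gives convergence for all positive, vanishing, non-summable step-sizes. For $\gamma=1$ the rate is governed, as in the original proof, by a lower bound on the spectrum of the drift matrix. Finally, an example shows that this bound cannot be replaced by the minimum of the algebraic connectivity and the observability constant.

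**Keywords** Convergence rate, differential privacy, distributed parameter estimation, stochastic approximation.

## 1 Introduction

In a consensus+innovations estimator, each sensor corrects its estimate using its own measurement and the estimates of its neighbors [2]. The exchanged estimates can reveal the measurements. Wang, Tan and Zhang [1] therefore applied the Laplace mechanism [3] to every message, and called the result the DP-CI algorithm.

Their main theorem [1, Theorem 4.11] concerns a connected, uniformly observable network with privacy index $\varepsilon$ and step-size $\alpha(t)=t^{-\gamma}$. It states that, with a constant $b_0>0$ depending on the network,

$$
\sum_{i}\mathbb E\|x_i(t)-\theta^*\|^2=
\begin{cases}
O(\varepsilon^{-2}t^{-\gamma}), & 0<\gamma<1,\\
O(\varepsilon^{-2}t^{-b_0}), & \gamma=1,\ b_0<1,\\
O(\varepsilon^{-2}t^{-1}\ln t), & \gamma=1,\ b_0=1,\\
O(\varepsilon^{-2}t^{-1}), & \gamma=1,\ b_0>1.
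\end{cases}\tag{1}
$$

A companion result [1, Theorem 4.13] gives mean-square convergence for general stochastic approximation step-sizes.

The usual route to such bounds is the recursion $v(t+1)\le(1-ct^{-\gamma})v(t)+Kt^{-2\gamma}$, which goes back to Chung [4]. In [1] it is unrolled into a sum of products, which is estimated in four cases by integral comparison and integration by parts. Unrolling is also the method of the recent survey [5] and of [6, Lemma A.4]. A short induction is well known when $\gamma=1$ and $c>1$ [7], but that is only the last line of (1).

The closest work is that of Jiang, Li, Milzarek and Qiu [8], who treat general step-sizes by comparison with a convex rate function. Their polynomial version [8, Lemma 2.4] uses two cases and integral tests, and covers the first and last lines of (1). Their Lemma 2.5 propagates a bound through a convex combination, a device that we also use. Bounds in the form of a maximum appear in stochastic approximation as early as Dvoretzky [9].

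The rates below are of classical type, and the contribution is the proof. It consists of the following points.

1) We follow the error of the transmitted message instead of the internal estimate. Both noises then enter additively, scaled by the same step-size.

2) We leave the squared contraction factor unexpanded. The one-step bound is then a convex combination, and so is at most a maximum. A single induction yields all of (1), with no sum of products, no integral and no Chung-type lemma. We have not found this argument in the literature, although a step this elementary may be folklore.

3) The same inequality proves [1, Theorem 4.13] without its condition $\alpha(t+1)=O(\alpha(t))$. The matrix bound that [1] quotes from [2] is proved directly, so no proof below depends on a cited result.

The constant $b_0$ has to be understood as in the proof in [1], since its printed description is false if read as allowing every $b_0\le\min\{\lambda_2(\mathcal L),\eta_0\}$. Remark 4.6 and Section 5 explain this. The separate results of [1] on exponentially decaying step-sizes are not considered.

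## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_1$ for the vector 1-norm, and $\otimes$ for the Kronecker product. The all-ones vector in $\mathbb R^N$ is $\mathbf 1_N$. Inequalities between symmetric matrices are in the positive semidefinite order. The law $\mathrm{Lap}(0,\sigma)$ has density $(2\sigma)^{-1}\mathrm e^{-|u|/\sigma}$, mean zero and variance $2\sigma^2$.

### 2.2 Graph Theory

The agents form a simple undirected graph with vertex set $\mathcal V=\{1,\dots,N\}$, $N\ge2$, and edge set $\mathcal E$. The neighbors of $i$ form the set $\mathcal N_i$. For $z=(z_1,\dots,z_N)\in\mathbb R^{Nn}$, the Laplacian $\mathcal L$ satisfies

$$z^{\mathrm T}(\mathcal L\otimes I_n)z=\sum_{\{i,j\}\in\mathcal E}\|z_i-z_j\|^2 .$$

Its second smallest eigenvalue $\lambda_2(\mathcal L)$ is positive when the graph is connected.

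## 3 Problem Formulation

### 3.1 Observation Model

At each time $t\ge0$, agent $i$ observes the unknown vector $\theta^*\in\mathbb R^n$ through

$$y_i(t)=H_i(t)\theta^*+\omega_i(t),\tag{2}$$

where $H_i(t)\in\mathbb R^{m_i\times n}$ is deterministic and $\omega_i(t)$ has mean zero. Let $Y(t)$ and $\omega(t)$ be the vectors obtained by stacking over the agents, and put

$$H_{\max}(t)=\max_i\sum_{j,k}|(H_i(t))_{jk}|.$$

### 3.2 Differential Privacy

**Definition 3.1** Let $\delta,\varepsilon>0$. Two stacked measurements are *$\delta$-adjacent* if they differ only in one agent's block, and by at most $\delta$ in the 1-norm. A randomized map $\mathcal M$ is *$\varepsilon$-differentially private* if $\mathbb P\{\mathcal M(Y)\in\Upsilon\}\le\mathrm e^{\varepsilon}\,\mathbb P\{\mathcal M(Y')\in\Upsilon\}$ for all adjacent $Y,Y'$ and all measurable $\Upsilon$.

## 4 The DP-CI Algorithm

The algorithm of [1] uses step-sizes $\alpha(t)>0$ and alternates two steps.

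**Message passing** Agent $i$ sends $\widetilde x_i(t)=x_i(t)+\xi_i(t)$ to its neighbors. Here $\xi_i(0)=0$. For $t\ge1$, all coordinates of the $\xi_i(t)$ are independent with law $\mathrm{Lap}(0,\sigma_t)$, where

$$\sigma_t=\frac{\alpha(t-1)\,\delta H_{\max}(t-1)}{\varepsilon}.\tag{3}$$

**Estimation update**

$$x_i(t+1)=\widetilde x_i(t)-\alpha(t)\sum_{j\in\mathcal N_i}\big(\widetilde x_i(t)-\widetilde x_j(t)\big)+\alpha(t)H_i^{\mathrm T}(t)\big(y_i(t)-H_i(t)\widetilde x_i(t)\big).\tag{4}$$

The stacked vectors are denoted by $X(t)$, $\widetilde X(t)$ and $\xi(t)$. The initial state $X(0)$ is deterministic or square-integrable. The vectors $X(0),\omega(0),\omega(1),\dots,\xi(1),\xi(2),\dots$ are independent. When we write $\alpha(t)=t^{-\gamma}$, the value $\alpha(0)$ is any fixed positive number.

We use the following assumptions. The first three are those of [1], and the fourth is weaker than its counterpart there.

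**A1)** Any two agents are joined by a path.

**A2)** For some $\eta_0,\gamma_0>0$ and all $t$, $\ \eta_0I\le\sum_iH_i^{\mathrm T}(t)H_i(t)\le\gamma_0I$.

**A3)** $\sigma_\omega^2:=\sup_t\mathbb E\|\omega(t)\|^2<\infty$.

**A4)** $\alpha(t)\to0$ and $\sum_t\alpha(t)=\infty$.

Assumption A2) gives $\|H_i(t)\|\le\sqrt{\gamma_0}$ and $0<H_{\max}(t)\le h:=n\sqrt{\gamma_0}\max_im_i$.

### 4.1 Privacy Analysis

For completeness we recall why (3) gives the privacy guarantees of [1, Theorems 4.5 and 4.15]. The argument is the standard one of [3], and it is not used later.

**Theorem 4.1** *Under A2), each iteration is $\varepsilon$-differentially private given the earlier messages. The transcript $\widetilde X(1),\dots,\widetilde X(T)$ is $T\varepsilon$-differentially private for measurement sequences that are $\delta$-adjacent at every time.*

*Proof* Given the data and the earlier messages, $\widetilde X(t+1)$ has density $(2\sigma_{t+1})^{-Nn}\exp(-\|z-X(t+1)\|_1/\sigma_{t+1})$. By (4), an adjacent change of $Y(t)$ moves $X(t+1)$ by at most $\alpha(t)\delta H_{\max}(t)=\varepsilon\sigma_{t+1}$ in the 1-norm. So this density changes by a factor of at most $\mathrm e^\varepsilon$, and a product of $T$ such densities by at most $\mathrm e^{T\varepsilon}$. Integration gives both claims. ∎

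### 4.2 Convergence Analysis

Put $\Theta^*=\mathbf 1_N\otimes\theta^*$ and $H(t)=\mathrm{diag}\{H_1^{\mathrm T}(t),\dots,H_N^{\mathrm T}(t)\}$. Define the drift matrix and a bound for its norm by

$$P(t)=\mathcal L\otimes I_n+H(t)H^{\mathrm T}(t),\qquad \Lambda=\|\mathcal L\|+\gamma_0 .$$

The proof rests on two lemmas.

**Lemma 4.2** *Under A1) and A2), there is $b>0$ such that*

$$bI\le P(t)\le\Lambda I\quad\text{for all }t.\tag{5}$$

*One valid choice is $b_*=\eta_0N^{-2}(1+N\sqrt{\gamma_0})^{-2}$.*

*Proof* The upper bound follows from $\|H(t)\|^2\le\gamma_0$. For the lower bound, fix $z$ and define $q\ge0$ by

$$q^2=z^{\mathrm T}P(t)z=\sum_{\{i,j\}\in\mathcal E}\|z_i-z_j\|^2+\sum_i\|H_i(t)z_i\|^2 .$$

Every term is at most $q^2$. Following a path from $i$ to $j$ gives $\|z_i-z_j\|\le Nq$, and hence $\|H_i(t)z_j\|\le(1+N\sqrt{\gamma_0})q$ for all $i,j$. By A2),

$$\eta_0\|z\|^2\le\sum_{i,j}\|H_i(t)z_j\|^2\le N^2(1+N\sqrt{\gamma_0})^2q^2 .\qquad∎$$

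From now on, $b$ is any positive number satisfying (5). Define the error of the messages by

$$e(t)=\widetilde X(t)-\Theta^*,\qquad v(t)=\mathbb E\|e(t)\|^2 .$$

It suffices to bound $v(t)$, because $\xi(t)$ has mean zero and is independent of $X(t)$:

$$\sum_i\mathbb E\|x_i(t)-\theta^*\|^2=v(t)-\mathbb E\|\xi(t)\|^2\le v(t).\tag{6}$$

**Lemma 4.3** *Assume A1)–A3), and let $K=\gamma_0\sigma_\omega^2+2Nn\delta^2h^2/\varepsilon^2$. Whenever $\alpha(t)\le1/\Lambda$,*

$$v(t+1)\le\max\Big\{\mathrm e^{-b\alpha(t)}v(t),\ \frac Kb\,\alpha(t)\Big\}.\tag{7}$$

*Proof* By (2), (4) and $(\mathcal L\otimes I_n)\Theta^*=0$,

$$e(t+1)=\big(I-\alpha(t)P(t)\big)e(t)+\alpha(t)H(t)\omega(t)+\xi(t+1).\tag{8}$$

The three terms are independent, and the last two have mean zero. Also $\mathbb E\|\xi(t+1)\|^2=2Nn\sigma_{t+1}^2$. So (3) gives, for every $t\ge0$,

$$v(t+1)\le\|I-\alpha(t)P(t)\|^2\,v(t)+K\alpha^2(t).\tag{9}$$

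Let $\alpha(t)\le1/\Lambda$ and put $a=b\alpha(t)\in(0,1]$. By (5), $0\le I-\alpha(t)P(t)\le(1-a)I$. Therefore

$$v(t+1)\le(1-a)\cdot\big[(1-a)v(t)\big]+a\cdot\Big[\frac Kb\,\alpha(t)\Big].$$

The right side is a convex combination of the two brackets, so it is at most the larger one. Since $1-a\le\mathrm e^{-a}$, (7) follows. ∎

We can now prove the main theorem.

**Theorem 4.4** *Assume A1)–A3), let $b>0$ satisfy (5), and let $\alpha(t)=t^{-\gamma}$ with $0<\gamma\le1$. Put $p=\gamma$ if $\gamma<1$, and $p=\min\{b,1\}$ if $\gamma=1$. Then there is a constant $C$, independent of $t$ and $\varepsilon$, such that*

$$\sum_i\mathbb E\|x_i(t)-\theta^*\|^2\le\frac{C(1+\varepsilon^{-2})}{t^{p}},\qquad t\ge1 .$$

*Proof* By the choice of $p$, there is an integer $s\ge1$, independent of $\varepsilon$, such that $\alpha(t)\le1/\Lambda$ and $p/t\le b\alpha(t)$ for all $t\ge s$. For these $t$, using $p\le\gamma\le1$,

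$$(t+1)^p\le t^p\mathrm e^{p/t}\le t^p\mathrm e^{b\alpha(t)},\qquad (t+1)^p\alpha(t)\le2 .$$

Multiplying (7) by $(t+1)^p$ thus gives

$$(t+1)^pv(t+1)\le\max\{t^pv(t),\,2K/b\}.$$

By induction, $t^pv(t)\le\max\{s^pv(s),2K/b\}$ for all $t\ge s$. The number $K$ is at most a constant times $1+\varepsilon^{-2}$, and by (9) so are the finitely many values $v(1),\dots,v(s)$. Now apply (6). ∎

**Remark 4.5** Theorem 4.4 gives all four lines of (1) with $b_0=b$, and the third line without its logarithm. The bounds are uniform over $0<\varepsilon\le\varepsilon_0$ for any fixed $\varepsilon_0$, since then $1+\varepsilon^{-2}\le(1+\varepsilon_0^2)\varepsilon^{-2}$. One induction suffices because the two factors of $(1-a)^2$ are used separately. One turns the sum into a maximum, and the other offsets the growth of the weight $t^p$.

**Remark 4.6** The statement in [1] describes $b_0$ as a constant with $0<b_0\le\min\{\lambda_2(\mathcal L),\eta_0\}$. The proof there selects $b_0$ so that $P(t)>b_0I$. Theorem 4.4 covers every such selection. It also covers the explicit value $b_0=\min\{b_*,\lambda_2(\mathcal L)\}$, which lies in the printed range. Section 5 shows that (1) can fail for other values in that range.

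**Remark 4.7** Although the result of [1] does not require it, (1) even holds for all $0<b_0\le2b$, by the familiar method of weighted telescoping (see, e.g., [11]). For $\gamma=1$ and $t\ge\max\{1,\Lambda\}$ we have $(1-b/t)^2\le\mathrm e^{-b_0/t}\le(t/(t+1))^{b_0}$. So (9) gives

$$(t+1)^{b_0}v(t+1)\le t^{b_0}v(t)+2^{b_0}Kt^{b_0-2}.$$

Summing proves the claim, since $\sum_{k\le t}k^{b_0-2}$ is $O(1)$, $O(\ln t)$ or $O(t^{b_0-1})$ according as $b_0<1$, $b_0=1$ or $b_0>1$.

Inequality (7) also handles general step-sizes.

**Theorem 4.8** *Under A1)–A4), every agent satisfies $\mathbb E\|x_i(t)-\theta^*\|^2\to0$ and $\mathbb E[x_i(t)]\to\theta^*$.*

*Proof* Take any $s$ such that $\alpha(k)\le1/\Lambda$ for all $k\ge s$. By (9), $v(s)$ is finite. Induction on (7) gives, for $t>s$,

$$v(t)\le\max\Big\{v(s)\exp\Big(-b\sum_{k=s}^{t-1}\alpha(k)\Big),\ \frac Kb\sup_{k\ge s}\alpha(k)\Big\}.$$

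Letting $t\to\infty$ and then $s\to\infty$, we get $v(t)\to0$ from A4). Both claims follow from $\|\mathbb E[x_i(t)]-\theta^*\|^2\le\mathbb E\|x_i(t)-\theta^*\|^2\le v(t)$. ∎

**Remark 4.9** The recursion for $X(t)$ used in [1] contains $\xi(t)$, whose scale is proportional to $\alpha(t-1)$. Consecutive step-sizes must therefore be compared there. Recursion (8) contains $\xi(t+1)$ instead, so only $\alpha(t)$ occurs.

## 5 Example

This example justifies the reading of $b_0$ in Remark 4.6. Take the complete graph on $N=4$ vertices, $n=1$ and $H_i(t)=1/2$. Then A2) holds with $\eta_0=\gamma_0=1$, and $\lambda_2(\mathcal L)=4$. Thus $\min\{\lambda_2(\mathcal L),\eta_0\}=1$. On the other hand $P(t)=\mathcal L+I/4$, so the largest $b$ in (5) is $1/4$.

Let $\alpha(0)=1$, $\alpha(t)=1/t$ for $t\ge1$, and $x_i(0)=\theta^*+1$. By (8), the average bias $\mu(t)=\frac14\sum_i\mathbb E[x_i(t)-\theta^*]$ satisfies

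$$\mu(t+1)=\big(1-\alpha(t)/4\big)\mu(t),\qquad \mu(2)=9/16 .$$

Bernoulli's inequality gives $(1-\frac1{4t})^4\ge1-\frac1t$, so $(t-1)\mu^4(t)$ is nondecreasing for $t\ge2$. By Jensen's inequality,

$$\sum_i\mathbb E|x_i(t)-\theta^*|^2\ge4\mu^2(t)\ge\frac{4\mu^2(2)}{\sqrt{t-1}}>\frac1{\sqrt t},\qquad t\ge2 .$$

Hence (1) fails for every $b_0\in(1/2,1]$, although these values lie in the printed range. Since $2b=1/2$ here, the factor $2$ in Remark 4.7 cannot be increased in general.

## 6 Conclusion

Under A1)–A3), the rate theorem for the DP-CI algorithm follows from a path estimate for the drift matrix, the maximum inequality (7), and one induction. The same inequality gives mean-square convergence and asymptotic unbiasedness for all positive, vanishing, non-summable step-sizes. For the step-size $1/t$, the guaranteed exponent comes from a spectral lower bound for $\mathcal L\otimes I_n+H(t)H^{\mathrm T}(t)$, and $\min\{\lambda_2(\mathcal L),\eta_0\}$ cannot take its place.

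## References

[1] Wang J M, Tan J W, and Zhang J F, Differentially private distributed parameter estimation, *Journal of Systems Science and Complexity*, 2023, **36**: 187–204.

[2] Kar S and Moura J M F, Convergence rate analysis of distributed gossip (linear parameter) estimation: Fundamental limits and tradeoffs, *IEEE Journal of Selected Topics in Signal Processing*, 2011, **5**(4): 674–690.

[3] Dwork C, McSherry F, Nissim K, and Smith A, Calibrating noise to sensitivity in private data analysis, *Proceedings of the Third Theory of Cryptography Conference*, 2006, 265–284.

[4] Chung K L, On a stochastic approximation method, *Annals of Mathematical Statistics*, 1954, **25**(3): 463–483.

[5] Chen Z and Maguluri S T, Non-asymptotic convergence of stochastic iterative algorithms: A Lyapunov framework, arXiv: 2605.31309, 2026.

[6] Cortild D, Cartis C, and Peypouquet J, Stochastic Krasnoselskii-Mann iterations: Convergence without uniformly bounded variance, arXiv: 2604.22581, 2026.

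[7] Nemirovski A, Juditsky A, Lan G, and Shapiro A, Robust stochastic approximation approach to stochastic programming, *SIAM Journal on Optimization*, 2009, **19**(4): 1574–1609.

[8] Jiang L, Li X, Milzarek A, and Qiu J, A generalized version of Chung's lemma and its applications, arXiv: 2406.05637, 2024.

[9] Dvoretzky A, On stochastic approximation, *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, Vol. I, 1956, 39–55.

[10] Diaconis P and Stroock D, Geometric bounds for eigenvalues of Markov chains, *Annals of Applied Probability*, 1991, **1**(1): 36–61. (A standard source for path arguments of the kind used in Lemma 4.2.)

[11] Lacoste-Julien S, Schmidt M, and Bach F, A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method, arXiv: 1212.2002, 2012.
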